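# The exact worst case value at risk for a sum of two risks with known covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case Value at Risk of a sum of two risks with given decreasing densities and given covariance. The formula holds for every admissible covariance and all levels above an explicit threshold. For decreasing hazard rates, every level from 97.5% upwards is covered. The main step is to find the joint distribution of least covariance under which the sum reaches a given value with a given probability. For identically distributed risks we also decide when the dual problem of Franke and Stolz has a maximizer.

## 1. Introduction

An insurer with two lines of business may know the distributions of the two losses $X$ and $Y$ quite well, and know little more about their interaction than an estimated covariance. Franke and Stolz [7] proposed to compute capital in this situation from the largest Value at Risk of $X+Y$ that is compatible with the marginals and the covariance. They proved a duality theorem which turns suitable test functions into upper bounds on this quantity. Their theorem does not say which joint distributions are the worst or which test functions are the best, and they leave open whether best test functions exist.

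The present paper starts from the reverse question. *If $X+Y$ is to reach a given value $z$ with a given probability, how small can the covariance be?* For decreasing densities and large $z$ the answer has a simple shape. The minimizing distribution is countermonotone in the far tails. It puts as much mass on the line $x+y=z$ as the marginals allow, except along a single segment, and it couples the remaining mass countermonotonically. Together with the easier problem of the largest covariance, this gives the worst case Value at Risk for all covariances.

Let us relate this to earlier work. The problem without a covariance constraint was solved by Makarov [10] and Rüschendorf [12]; see also [6]. Kaas, Laeven and Nelsen [9] study worst case bounds when a measure of association is known. Bernard, Rüschendorf and Vanduffel [3] give bounds of Cantelli type under a variance constraint. De Vecchi, Nendel and their coauthors [4, 5] give general conditions under which dependence information leaves worst case tail risk unchanged.

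The closest result is due to Bernard, De Vecchi and Vanduffel [2], who exhibit an interval of correlations on which the constrained and unconstrained bounds for two risks coincide. For our class of marginals we find the maximal such interval and the exact value everywhere outside it. We are not aware of an earlier determination of that value.

The solution of the largest covariance problem (Proposition 2.2) is a short consequence of results of Tankov [13] and Nutz and Wang [11]. The new part is the least covariance problem. Two ideas in its solution are familiar. One is to leave the common mass of two measures in place, as in transport with concave costs [8]. The other is to certify a constrained transport plan by explicit potentials, as Ansari and Rockel [1] do for a different constraint.

## 2. Worst case couplings for given marginals and covariance

Throughout, $P$ and $Q$ are distributions on $[0,\infty)$ with finite means. Their distribution functions $F$ and $G$ have densities $F'$ and $G'$ that are continuous and strictly decreasing on $(0,\infty)$. We write $\bar F=1-F$ and $\bar G=1-G$. Let $\mathcal M(P,Q)$ be the set of couplings of $P$ and $Q$, let $\ell_z(x,y)=1_{\{x+y<z\}}$, and put
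$$k(\mu)=\iint xy\,\mu(dx,dy),\qquad p_z(\mu)=\iint \ell_z\,d\mu .$$
Prescribing $k(\mu)$ is the same as prescribing the covariance. As in [7], we set
$$m(z,k)=\inf\{p_z(\mu):\mu\in\mathcal M(P,Q),\ k(\mu)=k\},$$
$$\operatorname{WVaR}_\alpha(P,Q,k)=\inf\{z:\ m(z,k)\ge\alpha\}.$$
The extreme values $k_{\min}$ and $k_{\max}$ of $k(\mu)$ belong to the countermonotone and comonotone couplings. The first is finite, and the second is finite if $P$ and $Q$ have second moments.

The countermonotone coupling lives on the graph of $\sigma(x)=G^{-1}(1-F(x))$. Since $|\sigma'(x)|=F'(x)/G'(\sigma(x))$ decreases strictly from $\infty$ to $0$, the function $\sigma$ is convex. Define $c_1,c_2,c,z_0$ by
$$|\sigma'(c_1)|=\tfrac12,\qquad |\sigma'(\sigma^{-1}(c_2))|=2,\qquad c=\max\{c_1,c_2\},\qquad z_0=3c .$$
Then $\sigma^{-1}(c_2)<c_1$, so $\sigma(c)\le\sigma(c_1)<c_2\le c$. Hence
$$\sigma(c)<c,\quad \sigma^{-1}(c)<c,\quad\text{and}\quad G'(\sigma(t))\ge2F'(t),\quad F'(\sigma^{-1}(t))\ge 2G'(t)\ \text{ for } t\ge c. \tag{2.1}$$

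Fix $z\ge z_0$ and let
$$D(t)=F(t)+G(z-t)-1 .$$
This function is strictly concave on $[0,z]$, negative outside $(0,z)$, and positive on $[c,z-c]$ by (2.1). It therefore has two zeros $t_0\in(0,c)$ and $t_1\in(z-c,z)$, and a unique maximizer $t^*$. Define $p_*,p_-,p_+$, all functions of $z$, by
$$p_*=D(t^*),\qquad p_-=F(t_1)-F(t_0),\qquad F^{-1}(p_+)+G^{-1}(p_+)=z .$$
The values $p_-$ and $p_+$ are those of $p_z$ under the countermonotone and comonotone couplings. The value $p_*$ is Makarov's bound: every coupling satisfies
$$p_z(\mu)\ge\mu(X\le t,\,Y\le z-t)\ge D(t)\qquad\text{for all } t. \tag{2.2}$$
The three functions are continuous, increase strictly to $1$, and satisfy $p_*<p_\pm$. For $p\ge p_*$ we want to evaluate
$$K_-(z,p)=\inf\{k(\mu):p_z(\mu)\le p\},\qquad K_+(z,p)=\sup\{k(\mu):p_z(\mu)\le p\},$$
where $\mu$ runs through $\mathcal M(P,Q)$.

To describe the minimizers, put $\gamma(t)=\min\{F'(t),G'(z-t)\}$. For $t_0\le a\le b\le t_1$ let $J=[t_0,t_1]\setminus[a,b]$, and define on $[t_0,t_1]$
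$$A(t)=\int_{t_0}^t\big(F'(s)-\gamma(s)1_J(s)\big)\,ds,\qquad B(t)=\int_{t_0}^t\big(G'(z-s)-\gamma(s)1_J(s)\big)\,ds .$$
These functions are nondecreasing, and $A-B=D$. We have $\gamma(t)=G'(z-t)$ for $t\le t^*$ and $\gamma(t)=F'(t)$ for $t\ge t^*$. This gives $\int_{t_0}^{t_1}\gamma=p_--p_*$, and so
$$A(t_1)=B(t_1)=p,\qquad\text{where}\qquad p=p_*+\int_a^b\gamma(t)\,dt. \tag{2.3}$$
Let $A^{-1},B^{-1}$ be the left-continuous inverses. We define $\mu_{a,b}$ as the sum of three measures:

1. the image of $P$, restricted to the complement of $[t_0,t_1]$, under $x\mapsto(x,\sigma(x))$;
2. the image of $\gamma(t)1_J(t)\,dt$ under $t\mapsto(t,z-t)$;
3. the image of Lebesgue measure on $(0,p)$ under $s\mapsto(A^{-1}(s),\,z-B^{-1}(s))$.

The marginals add up to $P$ and $Q$. The first part lies above the line $x+y=z$ and the second lies on it. The third lies below it, because $A>B$ on $(t_0,t_1)$. Thus $p_z(\mu_{a,b})=p$, and
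$$k(\mu_{a,b})=\int_{[t_0,t_1]^c}x\sigma(x)\,P(dx)+\int_J t(z-t)\gamma(t)\,dt+\int_0^pA^{-1}(s)\big(z-B^{-1}(s)\big)\,ds. \tag{2.4}$$

Our main result, proved in Section 3, says that this family contains a minimizer.

**Theorem 2.1.** *Let $z\ge z_0$ and $p_*\le p\le p_-$. Then*
$$K_-(z,p)=\min\Big\{k(\mu_{a,b}):\ t_0\le a\le b\le t_1,\ \int_a^b\gamma(t)\,dt=p-p_*\Big\}. \tag{2.5}$$
*The function $K_-$ is jointly continuous. It is convex and strictly decreasing in $p$, with $K_-(z,p_-)=k_{\min}$. If $P=Q$, the minimum is attained at $b=F^{-1}(\frac{1+p}2)$, $a=z-b$.*

For the largest covariance, put
$$d_z(x,y)=\inf_{t}\big\{(F(x)-F(t))^++(G(y)-G(z-t))^+\big\}.$$

**Proposition 2.2.** *Suppose that $P$ and $Q$ have second moments. Let $z\ge z_0$ and $p_*\le p\le p_+$. Then $\min\{F(x),G(y),p+d_z(x,y)\}$ is the distribution function of a coupling $\mu^+_{z,p}$ with $p_z(\mu^+_{z,p})=p$, and*
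$$K_+(z,p)=k(\mu^+_{z,p})=k_{\max}-\int_0^\infty\!\!\int_0^\infty\big(\min\{F(x),G(y)\}-p-d_z(x,y)\big)^+dx\,dy. \tag{2.6}$$
*The function $K_+$ is jointly continuous, strictly increasing in $p$ and strictly decreasing in $z$, with $K_+(z,p_+)=k_{\max}$.*

Now let the level $\alpha<1$ satisfy
$$\alpha>\max\{p_-(z_0),\,p_+(z_0)\}. \tag{2.7}$$
Define $z_-,z_+,z_*$ by $p_-(z_-)=p_+(z_+)=p_*(z_*)=\alpha$. These are the countermonotone, the comonotone and the unconstrained worst case Value at Risk, and $z_0<z_\pm<z_*$. Put $k_\pm=K_\pm(z_*,\alpha)$.

**Theorem 2.3.** *Assume (2.7) and that $P$ and $Q$ have second moments. Then*
$$\operatorname{WVaR}_\alpha(P,Q,k)=\begin{cases}\text{the unique } z\in[z_-,z_*)\text{ with }K_-(z,\alpha)=k, & k_{\min}\le k<k_-,\\[2pt] z_*, & k_-\le k\le k_+,\\[2pt] \text{the unique } z\in[z_+,z_*)\text{ with }K_+(z,\alpha)=k, & k_+<k\le k_{\max}.\end{cases}$$
*The first line also holds without second moments.*

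**Remark 2.4.**

(1) If both hazard rates are nonincreasing, then (2.7) holds for all $\alpha\ge0.975$. This covers exponential and Pareto distributions, and Weibull and gamma distributions with shape at most one, in any combination.

To see this, let $q$ be the larger of the two $0.975$-quantiles and let $x=q/3$. The function $\Lambda=-\log\bar F$ is concave, so $\Lambda(x)\ge\frac13\log40>1$. Therefore
$$xF'(x)\le\Lambda(x)e^{-\Lambda(x)}<0.36\qquad\text{and}\qquad \bar G(\sigma(x))=F(x)>0.7 .$$
By concavity of $-\log\bar G$, the hazard rate of $G$ at $\sigma(x)$ is at least $(\log 28)/q$. Hence $xG'(\sigma(x))>0.77$, which gives $c_1<q/3$. By symmetry $c_2<q/3$. So $z_0<q$, and $p_\pm(z_0)<\min\{F(q),G(q)\}=0.975$.

If in addition $P=Q$, then $\alpha\ge25/27$ suffices. In that case $c\le F^{-1}(2/3)$, so $p_-(z_0)<1-2\bar F(3c)\le25/27$ and $p_+(z_0)=F(3c/2)\le 1-3^{-3/2}$.

(2) Let $P=Q$ and $b=F^{-1}(\frac{1+\alpha}2)$. Then $z_-=b+\sigma(b)$ and $z_*=2b$, and (2.4) becomes
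$$K_-(z,\alpha)=2\int_b^\infty x\max\{z-x,\sigma(x)\}\,P(dx)+\int_0^\alpha A^{-1}(s)A^{-1}(\alpha-s)\,ds, \tag{2.8}$$
where $A(t)=F(t)-\bar F(\max\{z-t,b\})$ on $[t_0,b]$.

(3) For $P=Q$ with $\bar F(x)=(1+x)^{-\tau}$, $\tau>1$, the effect of the covariance at high levels changes at $\tau=2$. Let $z=\xi b$ with $\xi\in(1,2]$ fixed, and let $\alpha\to1$. Since $F^{-1}(s)\le A^{-1}(s)\le F^{-1}(s+\bar F(b))$, the second term in (2.8) tends to $k_{\min}$. The first term equals
$$(2\tau+o(1))\,b^{2-\tau}\int_1^\xi(\xi-s)s^{-\tau}ds+o(1).$$
This leads to three cases.

* If $\tau>2$, then $k_-\to k_{\min}$.
* If $\tau<2$, then $\operatorname{WVaR}_\alpha(P,P,k)/z_*\to\frac12$ for every finite $k\ge k_{\min}$.
* If $\tau=2$ and $0\le k-k_{\min}<4(1-\log2)$, this ratio tends to $\xi/2$, where $4(\xi-1-\log\xi)=k-k_{\min}$.

For $\tau=2$ we have $k_{\min}=\pi-3$, and uncorrelated risks have $k=1$. The limiting ratio is then about $0.903$.

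(4) We make no claim for $z<z_0$, where the minimizers can be more complicated. The uniform distribution on $[0,1]$, a limit of our class, illustrates this. Let $z=1+\delta$ with $0<\delta<1/n$, let $p=n\delta$, and write $W=z-Y$. If $\mathbb P(W>X)\le p$, the Cauchy–Schwarz inequality gives $\mathbb E(W-X)^2\ge\delta^2/p$. Equality, and hence least covariance, holds if $W=X+1/n$ for $X\in\bigcup_{j=0}^{n-1}[j/n,\,j/n+\delta]$ and $W=X$ otherwise. This coupling leaves out $n-1$ segments of the line instead of one.

We turn to the dual problem. For marginals with second moments, [7, Theorem 2.1] states that
$$m(z,k)=\sup\Big\{\int f\,dP+\int g\,dQ+\beta k:\ f(x)+g(y)+\beta xy\le\ell_z(x,y)\Big\}. \tag{2.9}$$
Here $f$ and $g$ are continuous and of at most quadratic growth, $\beta$ is real, and the inequality is required on $\mathbb R^2$. By weak duality the value is unchanged if we take $f,g$ on $[0,\infty)$ and require the inequality only on $[0,\infty)^2$. Remark 2.2(2) of [7] leaves open whether maximizers exist, and notes that no a priori bound on $\beta$ is available.

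**Theorem 2.5.** *Let $P=Q$ have a second moment, and let $z\ge z_0$ and $k\in[k_{\min},k_{\max}]$. With the constraint imposed on $[0,\infty)^2$, the supremum in (2.9) is attained if and only if*
$$k_{\min}<k\le K_-(z,p_*(z)).$$
*For every choice of maximizers, $\beta\to-\infty$ as $k\downarrow k_{\min}$. With the constraint imposed on $\mathbb R^2$, the supremum is never attained.*

## 3. Proof of Theorem 2.1

Fix $z\ge z_0$. We use the coordinate $w=z-y$, so that $\ell_z=1$ means $x<w$. Given $(a,b)$, define a nondecreasing function $T$ on $(0,\infty)$ by
$$T(x)=B^{-1}(A(x))\ \text{ for } x\in[t_0,t_1],\qquad T(x)=z-\sigma(x)\ \text{ otherwise}.$$
Let $R(w)=\sup\{x:T(x)\le w\}$ for $w<z$. Then $R(w)=\max\{x:A(x)\le B(w)\}$ on $[t_0,t_1]$, and $R(w)=\sigma^{-1}(z-w)$ otherwise. We have $T(t_0)=t_0$ and $T(t_1)=t_1$. For $t\in(t_0,t_1)$,
$$B(T(t))=A(t),\qquad A(R(t))=B(t),\qquad t_0\le R(t)<t<T(t)\le t_1. \tag{3.1}$$
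The first and third parts of $\mu_{a,b}$ lie on the graph $w=T(x)$. Put
$$\Phi(x)=\int_{t_0}^xT(s)\,ds,\qquad\Psi(w)=t_0^2+\int_{t_0}^wR(s)\,ds,\qquad r(x,w)=\Phi(x)+\Psi(w)-xw .$$
We have $\int_0^1\sigma(x)\,dx\le\int y\,Q(dy)/F'(1)<\infty$, and likewise for $\sigma^{-1}$. So $\Phi$ and $\Psi$ are continuous on $[0,\infty)$ and $(-\infty,z]$ respectively, with at most linear growth. By Young's inequality $r\ge0$, with equality exactly when $T(x-)\le w\le T(x+)$.

For $t\in[t_0,t_1]$ let
$$\rho(t)=r(t,t)=\int_{t_0}^t\big(T(s)+R(s)-2s\big)\,ds ,$$
so that $\rho(t_0)=\rho(t_1)=0$. One may think of $\rho(t)$ as the cost of placing mass at the point $(t,z-t)$. The segment that is left out should be the most expensive one, but $\rho$ itself depends on that segment. The next lemma removes this circularity.

**Lemma 3.1.** *For every $(a,b)$, the function $\rho$ increases strictly up to a unique maximizer and decreases strictly afterwards.*

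*Proof.* We show that $T(t)+R(t)-2t$ is positive on $(t_0,c]$, strictly decreasing on $[c,z-c]$, and negative on $[z-c,t_1)$. By (3.1),
$$D(t)=B(T(t))-B(t)\le G(z-t)-G(z-T(t)),$$
$$D(t)=A(t)-A(R(t))\le F(t)-F(R(t)).$$
These inequalities rearrange to
$$T(t)\ge z-\sigma(t),\qquad R(t)\le\sigma^{-1}(z-t). \tag{3.2}$$

On $(t_0,c]$ we thus have $T(t)+R(t)-2t\ge z-\sigma(t)+t_0-2t$. The right-hand side is concave and vanishes at $t_0$. At $c$ it exceeds $z-3c\ge0$, by (2.1). So it is positive on $(t_0,c]$.

On $[z-c,t_1)$ we have $T(t)+R(t)-2t\le t_1+\sigma^{-1}(z-t)-2t$. The right-hand side is convex and vanishes at $t_1$. At $z-c$ it is less than $3c-z\le0$. So it is negative on $[z-c,t_1)$.

Finally, let $c\le t<t'\le z-c$. For almost every $w\in[T(t),t_1]$, (3.1), (3.2) and (2.1) give
$$B'(w)\ge G'(z-w)-F'(w)\ge G'(\sigma(t))-F'(t)\ge F'(t).$$
Consequently
$$F'(t)\big(T(t')-T(t)\big)\le B(T(t'))-B(T(t))=A(t')-A(t)<F'(t)(t'-t).$$
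In the same way, for almost every $x\in[t_0,R(t')]$,
$$A'(x)\ge F'(x)-G'(z-x)\ge F'(\sigma^{-1}(z-t'))-G'(z-t')\ge G'(z-t'),$$
and therefore
$$G'(z-t')\big(R(t')-R(t)\big)\le B(t')-B(t)<G'(z-t')(t'-t).$$
So $T$ and $R$ each increase by less than $t'-t$, which proves the remaining claim. ∎

Call $(a,b)$ *balanced* if its own function $\rho$ satisfies $\{\rho\ge\lambda\}=[a,b]$, where $\lambda=\rho(a)=\rho(b)$.

**Lemma 3.2.** *For each $p\in[p_*,p_-]$ there is a balanced pair satisfying (2.3), and $\lambda>0$ if $p<p_-$. If $P=Q$, one can take $a=z-b$ with $b=F^{-1}(\frac{1+p}2)$.*

*Proof.* For $p=p_-$ take $(a,b)=(t_0,t_1)$. For $p=p_*$ we have $a=b$, and $\rho$ does not depend on $a$. We then choose $a$ to be its maximizer.

For the other values of $p$, parametrize the solutions of (2.3) by $\eta\in[0,1]$ through
$$\int_{t_0}^a\gamma=\eta\,(p_--p),\qquad\int_b^{t_1}\gamma=(1-\eta)(p_--p). \tag{3.3}$$
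Then $a$ and $b$ depend continuously on $\eta$, and so do $A$ and $B$ in the uniform norm. Both $A$ and $B$ are strictly increasing on $(a,b)$, and their inverses have at most countably many jumps. Hence, along any convergent sequence of parameters, $T(t)$ and $R(t)$ converge for almost every $t$ in the limiting interval $(a,b)$. By bounded convergence,
$$\rho(b)-\rho(a)=\int_a^b\big(T(t)+R(t)-2t\big)\,dt$$
is continuous in $\eta$. Lemma 3.1 shows that $\rho>0$ on $(t_0,t_1)$, so this difference is positive at $\eta=0$ and negative at $\eta=1$. At a zero, the pair is balanced by Lemma 3.1, and $\lambda>0$.

If $P=Q$ and $a=z-b$, then (2.3) reads $p=2F(b)-1$. Moreover $B(t)=p-A(z-t)$, which gives $R(z-t)=z-T(t)$. So $\rho$ is symmetric about $z/2$ and the pair is balanced. ∎

For a balanced pair, set $\theta=(\lambda-\rho)^+$ on $[t_0,t_1]$ and $\theta=\lambda$ elsewhere. This function is continuous and vanishes on $[a,b]$. Define
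$$u(x)=\lambda+zx-\Phi(x)-\theta(x)1_{\{x\ge t^*\}},\qquad v(y)=-\Psi(z-y)-\theta(z-y)1_{\{z-y<t^*\}} .$$

**Lemma 3.3.** *For all $x,y\ge0$,*
$$u(x)+v(y)\le xy+\lambda\,\ell_z(x,y), \tag{3.4}$$
*with equality $\mu_{a,b}$-almost everywhere. If equality holds at a point with $x,y>0$ and $x+y>z$, then $y=\sigma(x)$.*

*Proof.* In the coordinates $(x,w)$, inequality (3.4) reads
$$r(x,w)+\theta(x)1_{\{x\ge t^*\}}+\theta(w)1_{\{w<t^*\}}\ \ge\ \lambda\,1_{\{w\le x\}}. \tag{3.5}$$
This is clear for $w>x$, so let $w\le x$. If $w\le t_0$ or $x\ge t_1$, one of the two $\theta$-terms equals $\lambda$. Otherwise $t_0<w\le x<t_1$, and (3.1) gives
$$r(x,w)-\rho(w)=\int_w^x\big(T(s)-w\big)\,ds\ge0,\qquad r(x,w)-\rho(x)=\int_w^x\big(x-R(s)\big)\,ds\ge0. \tag{3.6}$$
We use the first inequality if $w<t^*$. If $w\ge t^*$, then $x\ge t^*$ and we use the second. Since $\rho+\theta\ge\lambda$, this proves (3.5).

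Both inequalities in (3.6) are strict when $w<x$. So equality in (3.5) with $w<x$ forces $r(x,w)=0$. Since $T(x-)\ge x$ on $[t_0,t_1]$, it follows that $x\notin[t_0,t_1]$ and $w=z-\sigma(x)$.

It remains to check equality on the three parts of $\mu_{a,b}$.

* On the first part, $r=0$, and $x,w$ are either both below $t_0$ or both above $t_1$. Exactly one $\theta$-term is present, and it equals $\lambda$.
* On the second part, $x=w=t\in J$, and the left-hand side is $\rho(t)+\theta(t)=\lambda$.
* On the third part, $r=0$ and $w>x$. The density $A'$ vanishes on $J\cap[t^*,t_1]$, and $B'$ vanishes on $J\cap[t_0,t^*]$. So both $\theta$-terms are zero almost everywhere. ∎

*Proof of Theorem 2.1.* Choose a balanced pair for $p$. The functions $u$ and $v$ are integrable, so Lemma 3.3 gives, for every $\mu\in\mathcal M(P,Q)$,
$$k(\mu)+\lambda\,p_z(\mu)\ \ge\ \int u\,dP+\int v\,dQ\ =\ k(\mu_{a,b})+\lambda p. \tag{3.7}$$
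Hence $k(\mu)\ge k(\mu_{a,b})$ whenever $p_z(\mu)\le p$. This proves (2.5), and Lemma 3.2 gives the assertion for $P=Q$.

Inequality (3.7) also shows that $K_-(z,\cdot)$ has a supporting line of slope $-\lambda$ at each $p$. So it is convex, and it is strictly decreasing because $\lambda>0$ for $p<p_-$. For $p=p_-$, the coupling $\mu_{t_0,t_1}$ is countermonotone.

Finally, $t_0,t^*,t_1$ depend continuously on $z$. With the parametrization (3.3), formula (2.4) is therefore continuous in $(z,p,\eta)$ by dominated convergence. Its minimum over $\eta\in[0,1]$ is then continuous in $(z,p)$. ∎

## 4. Proof of Theorem 2.3

We use the following result of Nutz and Wang [11, Theorem 2.1 and Corollary 2.4]. Let two finite measures of equal mass have distribution functions $N_1\ge N_2$. Then they have a coupling $(W,X)$, concentrated on $\{W\le X\}$, which gives mass $\inf_{[w,x]}(N_1-N_2)$ to $\{W\le w,\ X>x\}$ whenever $w<x$.

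*Proof of Proposition 2.2.* Let $p_z(\mu)\le p$. By (2.2), $\mu(X\le t,\,Y\le z-t)\le p$ for all $t$. Therefore
$$\mu(X\le x,\,Y\le y)\le\min\{F(x),\,G(y),\,p+d_z(x,y)\}. \tag{4.1}$$
This is the improved Fréchet bound of [13]. We must show that it is attained by a coupling with $p_z=p$.

Couple the lower parts of $P$ and $Q$, of mass $p$, comonotonically. As $p\le p_+$, this mass lies in $\{x+y<z\}$. The remaining parts of $W=z-Y$ and $X$ have distribution functions $N_1(t)=\min\{\bar G(z-t),1-p\}$ and $N_2(t)=(F(t)-p)^+$. Since $p\ge p_*$,
$$H(t):=N_1(t)-N_2(t)=\min\{\bar G(z-t),\ \bar F(t),\ 1-p,\ p-D(t)\}\ge0 .$$
Couple these parts by the quoted result, and call the sum of the two pieces $\mu^+_{z,p}$. Then $p_z(\mu^+_{z,p})=p$.

If $x+y\le z$, then $d_z(x,y)=0$. Only the comonotone piece contributes to the left-hand side of (4.1), and equality holds.

If $x+y>z$, then $\min\{\bar F(x),\bar G(y)\}\le1-p$. Only the other piece charges $\{X>x,\,Y>y\}$, so
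$$\mu^+_{z,p}(X>x,\,Y>y)=\inf_{[z-y,\,x]}H=\min\Big\{\bar G(y),\ \bar F(x),\ p-\max_{[z-y,\,x]}D\Big\}. \tag{4.2}$$
In this case $d_z(x,y)=F(x)+G(y)-1-\max_{[z-y,x]}D$. Adding $F(x)+G(y)-1$ to (4.2) gives equality in (4.1).

The identity $k(\mu)=\int_0^\infty\!\int_0^\infty\mu(X>x,\,Y>y)\,dx\,dy$ now yields (2.6). The integrand in (2.6) is continuous in $(z,p)$ and bounded by $\min\{\bar F(x),\bar G(y)\}$, whose integral is $k_{\max}$. So $K_+$ is continuous.

The integrand is nonincreasing in $p$ and nondecreasing in $z$. If $p$ is increased, it decreases strictly on the nonempty open set $\{x+y<z,\ F(x)>p,\ G(y)>p\}$. If $z$ is increased to $z'$, it increases strictly on $\{z<x+y<z',\ F(x)>p,\ G(y)>p\}$, where $d_{z'}=0<d_z$. Finally, the comonotone coupling is admissible for $p=p_+$. ∎

**Lemma 4.1.** *The function $z\mapsto K_-(z,\alpha)$ is strictly increasing on $[z_-,z_*]$.*

*Proof.* Let $z_-\le z<z'\le z_*$, and let $\mu'$ be the minimizer constructed for $(z',\alpha)$. Then $p_z(\mu')\le\alpha$, so $K_-(z,\alpha)\le k(\mu')$.

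If equality held, (3.7) would force equality in (3.4) for the threshold $z$, $\mu'$-almost everywhere. By Lemma 3.3, the part of $\mu'$ in $\{x+y>z\}$ would lie on the graph of $\sigma$. But $\mu'$ spreads mass $p_-(z')-\alpha>0$ without atoms along the line $x+y=z'$, and this line meets the graph in only two points. ∎

*Proof of Theorem 2.3.* We first compute $m(z,\cdot)$ for $z\ge z_0$:
$$m\big(z,K_\pm(z,p)\big)=p\ \text{ for } p\in[p_*,p_\pm],\qquad m(z,k)=p_*\ \text{ for } K_-(z,p_*)\le k\le K_+(z,p_*). \tag{4.3}$$
In the first formula, the value $p$ is attained by the extremal coupling. A smaller value is excluded by (2.2) and the strict monotonicity of $K_\pm$ in $p$. The second formula follows from (2.2) by mixing the two extremal couplings for $p=p_*$. By continuity of $K_\pm$, (4.3) covers all $k\in[k_{\min},k_{\max}]$.

For $z\ge z_*$ we have $m(z,k)\ge\alpha$ by (2.2). For $z_0\le z<z_*$ we have $p_*(z)<\alpha$, and (4.3) shows that $m(z,k)\ge\alpha$ exactly when
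$$\big(z\ge z_-\text{ and }k\le K_-(z,\alpha)\big)\qquad\text{or}\qquad\big(z\ge z_+\text{ and }k\ge K_+(z,\alpha)\big).$$
In particular $m(z_0,k)<\alpha$. Since $m$ is nondecreasing in $z$, thresholds below $z_0$ play no role.

The function $K_-(\cdot,\alpha)$ increases continuously and strictly from $k_{\min}$ to $k_-$ on $[z_-,z_*]$. The function $K_+(\cdot,\alpha)$ decreases continuously and strictly from $k_{\max}$ to $k_+$ on $[z_+,z_*]$. As $k_-\le k_+$, the formula follows.

The part of (4.3) that concerns $K_-$ does not use second moments. Let $k<k_-$ and let $\bar z<z_*$ solve $K_-(\bar z,\alpha)=k$. Then $m(\bar z,k)=\alpha$. For $z$ slightly below $\bar z$, continuity gives $k<K_-(z,p_*(z))$. So $m(z,k)$ is the solution $p$ of $K_-(z,p)=k$. This solution is less than $\alpha$, because either $p_-(z)<\alpha$ or $K_-(z,\alpha)<k$. This proves the last assertion. ∎

## 5. Proof of Theorem 2.5

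Since $P=Q$, we have $t^*=z/2$ and $t_1=z-t_0$. Until the last paragraph, the constraint is imposed on $[0,\infty)^2$.

Let $k=K_-(z,p)$ with $p_*\le p<p_-$, and take the symmetric balanced pair of Lemma 3.2. Then $\lambda>0$ and $t^*\in[a,b]$. So $\theta(t^*)=0$, and $u$ and $v$ are continuous. By Lemma 3.3,
$$(f,g,\beta)=(u/\lambda,\ v/\lambda,\ -1/\lambda)$$
is feasible and has value $p=m(z,k)$. This proves existence.

Conversely, let $(f,g,\beta)$ be a maximizer for some $k$, and put $h(x,y)=f(x)+g(y)+\beta xy$. Then $h=\ell_z$ almost everywhere under each coupling that attains $m(z,k)$. Weak duality gives
$$m(z,k')\ge m(z,k)+\beta(k'-k)\qquad\text{for all admissible }k'. \tag{5.1}$$

*The endpoints are impossible.* If $k=k_{\min}$, then $h(x,\sigma(x))=1$ on $(t_0,t_1)$. By continuity $h(t_0,z-t_0)=1$, whereas $\ell_z$ vanishes at that point. If $k=k_{\max}$, the same argument on the diagonal gives $h(z/2,z/2)=1$.

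*The case $\beta=0$ is impossible.* By (5.1), $m(z,k)=p_*$. Hence $h=\ell_z$ almost everywhere under $\mu_{t^*,t^*}$. The third part of this coupling runs along a curve from $(t_0,z/2)$ to $(z/2,t_0)$, so $h=1$ at both of these points. It follows that $h(t_0,t_0)+h(z/2,z/2)=2$. But $h(t_0,t_0)\le1$ and $h(z/2,z/2)\le0$.

*The case $\beta>0$ is impossible.* By (5.1) and (4.3), $k=K_+(z,p)$ for some $p\in[p_*,p_+)$. So the symmetric coupling $\mu^+_{z,p}$ attains $m(z,k)$. Put $x_p=F^{-1}(p)<z/2$ and $y_p=z-x_p$. On $[x_p,y_p]$ we have $H=p-D$. Thus (4.2) gives
$$\mu^+_{z,p}(X>x,\,Y>y_p)=p-D(x)\qquad\text{for }x_p<x\le z/2,$$
which is strictly decreasing in $x$. Hence there are points $(x,y)$, with $x<z/2$ arbitrarily close to $z/2$ and $y>y_p$, at which $h(x,y)=h(y,x)=0$. At such points
$$\beta(y_p-z/2)^2\le\beta(y-x)^2=h(x,x)+h(y,y)\le h(x,x).$$
Letting $x\uparrow z/2$ gives $0<h(z/2,z/2)\le0$, a contradiction.

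Therefore $\beta<0$ and $k>k_{\min}$. Taking $k'=K_-(z,p_*)$ in (5.1) now shows that $k\le K_-(z,p_*)$.

To see that $\beta$ is unbounded, let $k<k'=K_-(z,p')$, and let $(a',b')$ and $\lambda'$ belong to $p'$. Applying (5.1) at $k$ and at $k'$ gives $\beta\le-1/\lambda'$. We have $\lambda'\le z(a'-t_0)$, and this tends to $0$ as $k'\downarrow k_{\min}$. So $\beta\to-\infty$.

Finally, suppose that a maximizer satisfies the constraint on all of $\mathbb R^2$. By what we have shown, $\beta<0$ and some $\mu_{a,b}$ attains $m(z,k)$. Thus $h(\sigma^{-1}(y),y)=0$ for all $y>t_1$, which gives $g(y)\ge-\max_{[0,t_0]}f$ for these $y$. Then
$$h(-1,y)=f(-1)+g(y)+|\beta|y\longrightarrow\infty\qquad\text{as } y\to\infty,$$
contradicting $h\le1$. ∎

## References

[1] J. Ansari and M. Rockel, *The exact Spearman rho–footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation*, arXiv:2608.20176.

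[2] C. Bernard, C. De Vecchi and S. Vanduffel, *The impact of correlation on (Range) Value-at-Risk*, Scand. Actuar. J. (2023).

[3] C. Bernard, L. Rüschendorf and S. Vanduffel, *Value-at-Risk bounds with variance constraints*, J. Risk Insur. **84** (2017), 923–959.

[4] C. De Vecchi, M. Nendel and J. Streicher, *Upper comonotonicity and risk aggregation under dependence uncertainty*, arXiv:2406.19242.

[5] C. De Vecchi, M. Nendel and S. Vanduffel, *Hidden dependence and aggregate tail risk*, arXiv:2606.30193.

[6] M. J. Frank, R. B. Nelsen and B. Schweizer, *Best-possible bounds for the distribution of a sum—a problem of Kolmogorov*, Probab. Theory Related Fields **74** (1987), 199–211.

[7] B. Franke and M. Stolz, *A duality approach to the worst case value at risk for a sum of dependent random variables with known covariances*, arXiv:0912.1841.

[8] W. Gangbo and R. J. McCann, *The geometry of optimal transportation*, Acta Math. **177** (1996), 113–161.

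[9] R. Kaas, R. J. A. Laeven and R. B. Nelsen, *Worst VaR scenarios with given marginals and measures of association*, Insurance Math. Econom. **44** (2009), 146–158.

[10] G. D. Makarov, *Estimates for the distribution function of the sum of two random variables with given marginal distributions*, Theory Probab. Appl. **26** (1981), 803–806.

[11] M. Nutz and R. Wang, *The directional optimal transport*, Ann. Appl. Probab. **32** (2022), 1400–1420; arXiv:2002.08717.

[12] L. Rüschendorf, *Random variables with maximum sums*, Adv. in Appl. Probab. **14** (1982), 623–632.

[13] P. Tankov, *Improved Fréchet bounds and model-free pricing of multi-asset options*, J. Appl. Probab. **48** (2011), 389–403; arXiv:1004.4153.
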